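# Error bounds for vector variational inequalities over polytopes: a characterization of polyhedral ordering cones, and sharp growth rates for the Lorentz and semidefinite cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how error bounds for vector variational inequalities over polytopes depend on the ordering cone. Let $\Omega$ be the regularized gap function and $S$ the solution set. We first prove that a proper cone is polyhedral if and only if a bound $d(x,S)\le\tau\sqrt{\Omega(x)}$ holds for every problem of Luo–Tseng type, in which strong monotonicity is required only in a linear image of the variable. We then consider problems given by cone-convex quadratic maps in $n$ variables, and the worst-case order $\nu$ in $d(x,S)^\nu\le\tau\sqrt{\Omega(x)}$. For a semialgebraic cone, $\nu=O(n^r)$, where $r$ is the least dimension of a semialgebraic family of polytopes whose union is a base of the dual cone. Moreover, $\nu\ge n-1$ unless that cone is polyhedral. For fixed $m$ and $p$, the order is $\Theta(n^{m-2})$ for the Lorentz cone in $\mathbb R^m$ and $\Theta(n^{p(p-1)/2})$ for the cone of positive semidefinite $p\times p$ matrices. Finally, we apply the results to the variational inequality of vector network equilibrium.

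**Keywords** Vector equilibrium problem · Vector network equilibrium problem · Regularized gap function · Error bound · Polyhedral cone · Semialgebraic cone

**Mathematics Subject Classification** 90C33 · 90C29 · 90C31 · 14P10

## 1 Introduction

Equilibrium problems give a common format to optimization problems, variational inequalities and traffic models [3]. In their vector version, values are compared by means of an ordering cone. An error bound estimates the distance to the solution set by a computable merit function, most often the regularized gap function of Fukushima [9].

For scalar problems over polyhedra, error bounds do not need strong monotonicity. This is due to Hoffman [11] for linear systems and to Robinson [18] for affine variational inequalities. Bertsekas and Gafni [2], Luo and Tseng [16] and Tseng [22] treated maps that are strongly monotone only in a linear image of the variable, as path costs are in traffic assignment.

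For vector problems, error bounds are known under strong monotonicity or strong convexity (Charitha and Dutta [7], Tanabe et al. [21]) and for linear objectives (Liu et al. [15]); see also Han [10]. Hung, Novo and Tam [12] studied orders given by polyhedral cones, with an application to networks. They assume strong monotonicity and a common solution of the scalar component problems. Together, these assumptions force the solution set to be a singleton. Furthermore, under strong monotonicity the bound holds for every proper cone (Remark 3.1). This leaves open what polyhedrality contributes to error bounds, and how much is lost without it.

We address both questions for bifunctions $F(x,y)=T(x)(y-x)$ on polytopes. Theorem 3.1 shows that the Luo–Tseng error bound extends to vector problems exactly when the ordering cone is polyhedral. Theorems 3.2–3.4 measure the loss for cone-convex quadratic problems in $n$ variables. For a fixed cone, the worst-case order of the error bound behaves as follows.

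| Ordering cone in $\mathbb R^m$ | Worst-case order |
|---|---|
| polyhedral | bounded in $n$ |
| semialgebraic, not polyhedral | between $n-1$ and $O(n^r)$, where $1\le r\le m-2$ |
| Lorentz cone | $\Theta(n^{m-2})$ |
| positive semidefinite $p\times p$ matrices | $\Theta(n^{p(p-1)/2})$ |

The integer $r$ is introduced in Definition 3.2. The multiplicative constant of an error bound may always depend on the problem. To our knowledge, this dependence of the order on the ordering cone has not been studied before. It differs from the loss caused by curved constraints [20], since our feasible sets are polytopes.

The upper bound uses a descent through subvarieties, adapted from the elimination method of Nesterenko and Philippon [17]. It also uses a comparison of Hilbert functions in the manner of [1, 6]. The lower bounds use chains of powers, as in [14, 20].

Section 2 contains the notation and the cited tools. Section 3 proves the main results, Section 4 applies them to networks, and Section 5 concludes.

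## 2 Preliminaries and notations

Let $\mathcal G\subset\mathbb R^m$ be a *proper* cone, that is, a closed convex pointed cone with nonempty interior. Fix $e\in\operatorname{int}\mathcal G$. The dual cone $\mathcal G^*$ has the compact base
$$\Lambda=\{\lambda\in\mathcal G^*:\langle\lambda,e\rangle=1\},$$
which is a polytope exactly when $\mathcal G$ is polyhedral. Let $\mathcal C=\{x\in\mathbb R^n:Bx\le b_0\}$ be a nonempty polytope, with normal cones $N_{\mathcal C}(x)$. Let $T:\mathcal C\to\mathbb R^{m\times n}$ be Lipschitz. We consider the following problem.

**VVI$(\mathcal C,T,\mathcal G)$:** Find $x^*\in\mathcal C$ such that
$$F(x^*,y):=T(x^*)(y-x^*)\notin-\operatorname{int}\mathcal G\quad\text{for all }y\in\mathcal C.$$

Its solution set is denoted by $S$. Put $T_\lambda(x)=T(x)^\top\lambda$ and $S_\lambda=\{x\in\mathcal C:-T_\lambda(x)\in N_{\mathcal C}(x)\}$. Affine functions on $\Lambda$ extend linearly to $\mathbb R^m$, so we may specify $T$ by giving $T_\lambda$ as an affine function of $\lambda\in\Lambda$. The regularized gap function and the residual are
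$$\Omega(x)=\max_{y\in\mathcal C}\Big\{-\max_{\lambda\in\Lambda}\langle\lambda,F(x,y)\rangle-\tfrac12\|x-y\|^2\Big\},\qquad R(x)=\min_{\lambda\in\Lambda}d\big(-T_\lambda(x),N_{\mathcal C}(x)\big).$$

**Definition 2.1** The problem has an *error bound of order* $\nu\ge1$ if there is $\tau>0$ such that $d(x,S)^\nu\le\tau\sqrt{\Omega(x)}$ for all $x\in\mathcal C$.

**Lemma 2.1** *We have $2\Omega\le R^2$ and $S=\bigcup_{\lambda\in\Lambda}S_\lambda=\Omega^{-1}(0)\neq\emptyset$. The problem has an error bound of order $\nu$ if and only if $d(\cdot,S)^\nu\le\tau'R$ on $\mathcal C$ for some $\tau'>0$.*

*Proof* The minimax theorem gives $S=\bigcup_\lambda S_\lambda$, and each $S_\lambda$ is nonempty by Brouwer's theorem. As in [7, 21], the minimax theorem also gives
$$\Omega(x)=\min_{\lambda\in\Lambda}\max_{y\in\mathcal C}\big\{\langle T_\lambda(x),x-y\rangle-\tfrac12\|x-y\|^2\big\}.\tag{1}$$
For the weight attaining $R(x)$ we have $\langle T_\lambda(x),x-y\rangle\le R(x)\|x-y\|$. Hence $2\Omega\le R^2$.

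Now let $\lambda$ and $y$ attain (1). Then $x-y-T_\lambda(x)\in N_{\mathcal C}(y)$. Consequently $\|x-y\|^2\le2\Omega(x)$ and $R(y)\le\kappa\|x-y\|$, with $\kappa$ independent of $x$. The remaining assertions follow, because $d(x,S)\le\|x-y\|+d(y,S)$ and $\mathcal C$ is bounded. □

**Remark 2.1** Let $\mathcal G=\{u:Au\ge0\}$ with $Ae>0$. Then $\Omega$ and the gap function $\Omega^\varrho_\gamma$ of [12] are bounded by constant multiples of each other. To see this, normalize the rows of $A$ and replace $y$ by $x+\theta(y-x)$ for a suitable $\theta\in(0,1]$. By the triangle inequality, the Moreau–Yosida regularization used in [12] has error bounds of the same orders as $\Omega$.

For a matrix $M$, let $\chi(M)$ be the least absolute value of a nonzero minor, counting the empty minor as $1$. Put $H(M)=\max\{1,\|M\|\}^{\operatorname{rank}M}/\chi(M)$.

**Proposition 2.1** (Hoffman [11]) *Let $I$ be a product of closed intervals, possibly degenerate or unbounded. If $Z=\{z:Mz\in I\}$ is nonempty, then $d(z,Z)\le H(M)\,d(Mz,I)$ for all $z$.*

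To obtain this constant, let $z'$ be the projection of $z$ onto $Z$. Write $z-z'=M_J^\top u$, where $M_J$ consists of independent active rows and $u$ is the vector of multipliers. Then $\|z-z'\|^2\le\|u\|\,d(Mz,I)$, and the Cauchy–Binet formula gives $\|u\|\le H(M)\|z-z'\|$.

**Proposition 2.2** (Klee [13]) *A compact convex subset of a Euclidean space that is not a polytope has a planar projection that is not a polygon.*

For an ideal $\mathfrak q$ of polynomials, $\mathfrak q_s$ denotes the set of its elements of degree at most $s$.

**Proposition 2.3**

(i) (Chardin [5]) *Let $\mathfrak q\subset\mathbb R[X_1,\dots,X_N]$ be a prime ideal of dimension $k$ and degree $D$. Then $\mathfrak q_s$ has codimension at most $D\binom{s+k}{k}$ in the space of polynomials of degree at most $s$.*

(ii) (Scheja and Storch [19]) *Let $\mathbb F$ be a field, and let $\mathfrak m$ be a maximal ideal of $\mathbb F[y_1,\dots,y_c]$ that is a minimal prime of $(f_1,\dots,f_c)$. Put $\mathbb A=\mathbb F[y]_{\mathfrak m}/(f_1,\dots,f_c)$, and write $f_i(y)-f_i(y')=\sum_ja_{ij}(y,y')(y_j-y_j')$. Then $\det(a_{ij})$ is a nondegenerate tensor in $\mathbb A\otimes_{\mathbb F}\mathbb A$. In particular, if all $\deg f_i\le s$, the monomials of degree at most $cs$ span $\mathbb A$ over $\mathbb F$.*

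We also use the following facts from [4]. Semialgebraic families of nonempty sets have semialgebraic selections. A semialgebraic set and its Zariski closure have the same dimension. A closed semialgebraic set is a finite union of sets defined by non-strict polynomial inequalities.

The germs at $t=0^+$ of complex-valued semialgebraic functions form an algebraically closed field $\mathbb K$. Each nonzero germ $z$ is asymptotic to $\kappa t^{v(z)}$ for some $\kappa\ne0$ and $v(z)\in\mathbb Q$. We put $v(0)=\infty$. For a vector of germs, $v$ denotes the minimum over the coordinates.

## 3 Main results

We consider two classes of problems.

- $(\mathcal H_{LT})$: $T(x)=g(Ex)E+q$, where $E$ and $q$ are matrices and $g$ is a Lipschitz matrix-valued map. Moreover, for some $\xi>0$,
$$F(x,y)+F(y,x)+\xi\|E(x-y)\|^2e\in-\mathcal G\quad\text{for all }x,y\in\mathcal C.$$
- $(\mathcal H_Q)$: $T_\lambda(x)=Q_\lambda x+q_\lambda$, where $Q_\lambda$ is symmetric positive semidefinite for every $\lambda\in\Lambda$.

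The first is the vector form of the Luo–Tseng hypothesis. The second says that $T$ is the Jacobian of a $\mathcal G$-convex quadratic map, so that $S$ is the weakly efficient set of this map.

### 3.1 A characterization of polyhedral cones

The error-bound constants of the scalar problems need not be bounded over $\Lambda$. The next lemma avoids this difficulty by perturbing the weights. Its last step is the sign-conforming argument of Cook et al. [8].

**Lemma 3.1** *Let $T_j(x)=E^\top w_j(x)+q_j$, $j=1,\dots,\ell$, be continuous maps that depend only on $Ex$. Suppose that the matrix $(w_1(x),\dots,w_\ell(x))$ has norm at most $\beta$ on $\mathcal C$. Let $M_1$ be the matrix $(q_1,\dots,q_\ell,E^\top,B^\top)$ with an identity matrix appended below it. Let $M_2=\binom EB$ and $H=\max\{H(M_1),H(M_2)\}$.*

*Suppose that $x\in\mathcal C$, $c\in\mathbb R^\ell_+$ and $d(-\sum_jc_jT_j(x),N_{\mathcal C}(x))\le\varepsilon$. Then there is $c'\in\mathbb R^\ell_+$ with $\|c'-c\|\le H\varepsilon$ and the following property. If $\mu>0$ and $T'=\sum_jc_j'T_j$ satisfies*
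$$\langle T'(y)-T'(y'),y-y'\rangle\ge\mu\|E(y-y')\|^2\quad\text{for all }y,y'\in\mathcal C,\tag{2}$$
*then some $x'\in\mathcal C$ satisfies $-T'(x')\in N_{\mathcal C}(x')$ and $\|x'-x\|\le(1+\beta)H^2\varepsilon/\mu$.*

*Proof* Put $w=\sum_jc_jw_j(x)$. There is $u\ge0$, supported on the constraints active at $x$, such that
$$\Big\|\sum_jc_jq_j+E^\top w+B^\top u\Big\|\le\varepsilon.$$
The corresponding homogeneous system in $(c,w,u)$, with the same sign and support conditions, is consistent. By Proposition 2.1 it has a solution $(c',w',u')$ within $H\varepsilon$ of $(c,w,u)$.

Put $h=\sum_jc_j'w_j(x)-w'$. Then $\|h\|\le(1+\beta)H\varepsilon$ and $T'(x)+B^\top u'=E^\top h$. Therefore
$$\langle T'(x),y-x\rangle\ge\langle h,E(y-x)\rangle\quad\text{for all }y\in\mathcal C.\tag{3}$$
Let $\bar x$ solve the scalar variational inequality for $T'$ on $\mathcal C$. By (2) and (3), $\|E(\bar x-x)\|\le\|h\|/\mu$.

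Consider the system in $z$ which requires that $Ez=E(\bar x-x)$ and that each $(Bz)_i$ lie between $0$ and $(B(\bar x-x))_i$. It is solved by $\bar x-x$, and $z=0$ can violate only the equation. Hence it has a solution with $\|z\|\le H\|h\|/\mu$.

Both $x'=x+z$ and $\bar x-z$ lie in $\mathcal C$, and $k=\bar x-x'$ lies in $\ker E$. Inequality (3) with $y=\bar x-z$ gives $\langle T'(x),k\rangle\ge0$. The function $\langle T'(\cdot),k\rangle$ is constant, and $T'(x')=T'(\bar x)$. Thus, for every $y\in\mathcal C$,
$$\langle T'(x'),y-x'\rangle=\langle T'(\bar x),y-\bar x\rangle+\langle T'(\bar x),k\rangle\ge0.\qquad\square$$

**Theorem 3.1** *A proper cone $\mathcal G$ is polyhedral if and only if every problem VVI$(\mathcal C,T,\mathcal G)$ over a polytope that satisfies $(\mathcal H_{LT})$ has an error bound of order $1$.*

*Proof* Suppose that $\Lambda$ is a polytope with vertices $\lambda^1,\dots,\lambda^\ell$. Apply Lemma 3.1 with $T_j=T_{\lambda^j}$, $\varepsilon=R(x)$ and $\sum_jc_j=1$. If $R(x)\le(2H\sqrt\ell)^{-1}$, then $\sum_jc_j'\ge1/2$, so (2) holds with $\mu=\xi/2$. Hence $d(x,S)\le2(1+\beta)H^2R(x)/\xi$. Larger residuals are covered by the boundedness of $\mathcal C$, and Lemma 2.1 gives the error bound.

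Conversely, suppose that $\Lambda$ is not a polytope. By Proposition 2.2, some planar projection of $\Lambda$ has infinitely many extreme points. They accumulate at a boundary point from at least one side. Choose affine coordinates $(a,b)$ centred at this point so that the boundary is locally the graph of a convex function $\phi$ with $\phi(0)=\phi'_+(0)=0$, and so that the extreme points accumulate from the right. Regard $a$ and $b$ as affine functions on $\Lambda$. Then:

- $b\ge0$ on $\Lambda$, and $b(\lambda)=0$ implies $a(\lambda)\le0$;
- there are $\lambda^k\in\Lambda$ with $a_k=a(\lambda^k)\downarrow0$ and $b(\lambda^k)/a_k\to0$.

Let $\mathcal C$ be the unit simplex in $\mathbb R^3$, and put
$$T_\lambda(x)=(x_1-a(\lambda),\ b(\lambda),\ 0).\tag{4}$$
Hypothesis $(\mathcal H_{LT})$ holds with $E=(1,0,0)$. A point of $S_\lambda$ is supported on the smallest components of $T_\lambda(x)$. So $x_2>0$ implies $b(\lambda)=0$, then $a(\lambda)\le0$, and then $x_1=0$. Thus $x_1x_2=0$ on $S$.

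For large $k$, the point $x^k=(a_k,\frac12,\frac12-a_k)$ satisfies $d(x^k,S)\ge a_k$ and $R(x^k)\le b(\lambda^k)$. By Lemma 2.1 there is no error bound of order $1$. □

**Remark 3.1** If $E$ is the identity, the shape of the cone is irrelevant. Indeed, let $\lambda$ attain $R(x)$ and let $x_\lambda\in S_\lambda$. Then
$$\xi\|x-x_\lambda\|^2\le\langle T_\lambda(x),x-x_\lambda\rangle\le R(x)\|x-x_\lambda\|.$$

### 3.2 An upper bound for semialgebraic cones

**Definition 3.1** The *worst-case order* $\nu(\mathcal G,n)$ is the infimum of the numbers $\nu\ge1$ such that every problem satisfying $(\mathcal H_Q)$, over a polytope in at most $n$ variables, has an error bound of order $\nu$.

**Definition 3.2** For a semialgebraic proper cone $\mathcal G$, let $r(\mathcal G)$ be the least dimension of a semialgebraic set $\mathcal W\subset\Lambda^\ell$, with $\ell$ arbitrary, such that
$$\Lambda=\bigcup_{\omega\in\mathcal W}\operatorname{conv}\{\omega_1,\dots,\omega_\ell\}.$$

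**Example 3.1** We have $r(\mathcal G)=0$ exactly when $\mathcal G$ is polyhedral. Joining a relative interior point of $\Lambda$ to the relative boundary gives $r(\mathcal G)\le m-2$ for $m\ge2$. For the cone $\mathbb S^p_+$ of real positive semidefinite matrices, the spectral theorem covers $\Lambda$ by simplices indexed by orthonormal bases. Hence $r(\mathbb S^p_+)\le p(p-1)/2$.

We shall apply Lemma 3.1 to a polytope of the family $\mathcal W$. The obstacle is that a minor may be nonzero but very small. The next three lemmas allow us to move the polytope slightly so that all very small minors vanish.

**Lemma 3.2** *Let $\mathfrak q\subset\mathbb R[X_1,\dots,X_N]$ be a prime ideal of height $c$ that is minimal over $\mathfrak q_s$, where $s\ge1$. Then $\mathfrak q$ contains polynomials $h_1,\dots,h_c$ of degree at most $(3N^2)^Ns$ whose Jacobian has a $c\times c$ minor outside $\mathfrak q$.*

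*Proof* Put $k=N-c$ and $D=\deg\mathfrak q$. In generic linear coordinates $X=(x,y)\in\mathbb R^k\times\mathbb R^c$, the fraction field $\mathbb L$ of $\mathbb R[X]/\mathfrak q$ has degree $D$ over $\mathbb F=\mathbb R(x)$.

Suppose that a nonzero $\eta\in\mathbb L^c$ annihilates $\nabla_yh$ for all $h\in\mathfrak q_s$. Consider the homomorphism of $\mathbb F$-algebras
$$\varphi:\mathbb F[y]\to\mathbb L[\epsilon]/(\epsilon^2),\qquad\varphi(g)=g+\epsilon\,\eta\cdot\nabla_yg.$$
If $\eta_i\ne0$, the minimal polynomial of $y_i$ over $\mathbb F$ is sent to a nonzero multiple of $\epsilon$. Hence $\varphi$ is onto.

Choose $c$ generic elements of $\mathfrak q_s$, so that $\mathfrak q$ is minimal over them. They lie in $\ker\varphi$. Thus $\varphi$ factors through their local algebra at $\mathfrak q\mathbb F[y]$. By Proposition 2.3(ii), there are $2D$ monomials in $y$ of degree at most $Ns$ whose images are independent over $\mathbb F$.

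Put $s'=3N^2s$ and multiply these monomials by monomials in $x$. The polynomials of degree at most $s'$ then have an image under $\varphi$ of real dimension at least
$$2D\binom{s'-Ns+k}{k}\ge2D\Big(1-\frac1{3N}\Big)^k\binom{s'+k}{k}>D\binom{s'+k}{k}.$$
By Proposition 2.3(i), some $h\in\mathfrak q_{s'}$ has $\varphi(h)\ne0$. So passing from $s$ to $s'$ enlarges the span of the gradients in $\mathbb L^c$. After at most $c$ such steps they span $\mathbb L^c$. □

**Lemma 3.3** *Let $V\subset\mathbb C^N$ be an irreducible variety of dimension $r$, and let $\omega\in\mathbb K^N$ be a bounded germ lying in $V$. Let $s\ge1$ and $L\ge2$ be integers. Then there are $\zeta\in\mathbb K^N$ and a rational number $\rho\in[1,(Ls)^r\deg V]$ such that:*

(a) *$v(\zeta-\omega)\ge L\rho$;*

(b) *every real polynomial $g$ of degree at most $s$ with $v(g(\omega))>\rho$ vanishes at $\zeta$.*

*Proof* In the space of real polynomials of degree at most $s$, the subspaces $\{g:v(g(\omega))>u\}$ form a finite chain. Choose a basis $\mathcal B$ adapted to this chain. It suffices to prove (b) for $g\in\mathcal B$.

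Put $\mathcal V_r=\{V\}$. Let $\mathcal V_{k-1}$ consist of the components of $W\cap\{g=0\}$, where $W\in\mathcal V_k$ and $g\in\mathcal B$ does not vanish identically on $W$. These families are finite. Each $W\in\mathcal V_k$ has dimension $k$, and $\deg W\le s^{r-k}\deg V$ by Bézout's inequality.

Choose linear coordinates $X_1,X_2,\dots$ successively and generically, and let $\pi_k=(X_1,\dots,X_k)$. For $W\in\mathcal V_k$, the map $\pi_k|_W$ is finite of degree $\deg W$, and all coordinates on $W$ grow at most linearly in $\pi_k$. List the fibre of $W$ over $\pi_k\omega$, with multiplicities, as $\zeta^1,\dots,\zeta^{\deg W}\in\mathbb K^N$. These germs are bounded. Put
$$d_i=v(\zeta^i-\omega)\in[0,\infty],\qquad\operatorname{ord}W=\sum_id_i.$$

For $k<r$, the generic choice of $X_{k+1}$ makes $\pi_{k+1}$ birational on $W$ and gives $v(\zeta^i_{k+1}-\omega_{k+1})=d_i$ for all $i$. Hence the irreducible equation $\Phi_W$ of $\pi_{k+1}(W)$ satisfies
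$$\deg\Phi_W=\deg W,\qquad v(\Phi_W(\pi_{k+1}\omega))=\operatorname{ord}W.$$

Let $k\ge1$, and let $g\in\mathcal B$ be nonzero on $W\in\mathcal V_k$. The norm of $g$ under $\pi_k|_W$, that is, the product of its values over a fibre, is a polynomial of degree at most $s\deg W$. Its zero set is $\pi_k(W\cap\{g=0\})$. So it is a constant multiple of a product $\prod\Phi_{W'}^{e_{W'}}$ with $W'\in\mathcal V_{k-1}$. Consequently
$$\sum e_{W'}\deg W'\le s\deg W,\qquad\sum e_{W'}\operatorname{ord}W'=\sum_iv(g(\zeta^i))\ge\sum_i\min\{d_i,v(g(\omega))\}.\tag{5}$$

Since $\operatorname{ord}V=\infty$, there is a least $k$ for which some $W\in\mathcal V_k$ satisfies
$$\operatorname{ord}W\ge LU,\qquad\text{where }U=(Ls)^k\deg W.$$
Let $\zeta$ be a point of its fibre with the largest $d_i$, and call this value $d$. Then $d\ge L$. Put $\rho=\min\{d/L,U\}$. This gives (a) and the stated range of $\rho$.

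It remains to show that $u:=v(g(\omega))\le\rho$ whenever $g\in\mathcal B$ is nonzero on $W$. If $k=0$, then $\zeta$ is constant and $u=0$. If $k\ge1$, then (5) and the minimality of $k$ give
$$\sum_i\min\{d_i,u\}\le U\le\frac1L\sum_id_i.$$
If $d=\infty$, this gives $u\le U=\rho$. If $d<\infty$, the inequality $\min\{d_i,u\}\ge d_i\min\{1,u/d\}$ gives $u\le d/L$. Then also $u=\min\{d,u\}\le U$. □

**Lemma 3.4** *In the setting of Lemma 3.3, suppose that $\omega$ is real. Then (a) and (b) hold for a real germ $\omega'$ in place of $\zeta$ and some $\rho\in[1,\kappa s^r]$, where $\kappa$ depends only on $V$ and $L$.*

*Proof* Put $s_j=(N(3N^2)^N)^js$ for $0\le j\le N+1$. Apply Lemma 3.3 with $s_{N+1}$ and $L+2$ to obtain $\zeta$ and $\rho$. Let $\mathfrak p$ be the prime ideal of real polynomials vanishing at $\zeta$.

Let $c_j$ be the least height of a prime ideal that contains $\mathfrak p_{s_j}$ and is contained in $\mathfrak p$. These integers are nondecreasing and lie in $[0,N]$. Hence $c_j=c_{j+1}=:c$ for some $j\le N$. Choose a prime $\mathfrak q$ of height $c$ with $\mathfrak p_{s_{j+1}}\subset\mathfrak q\subset\mathfrak p$. It is minimal over $\mathfrak q_{s_j}=\mathfrak p_{s_j}$. It suffices to find a real zero $\omega'$ of $\mathfrak q$ with $v(\omega'-\omega)\ge L\rho$. If $c=0$, take $\omega'=\omega$.

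Otherwise, Lemma 3.2 gives $h=(h_1,\dots,h_c)$ in $\mathfrak q$ and a splitting $X=(x,y)$ such that $\Delta=\det\partial_yh\notin\mathfrak q$. Since $\deg\Delta\le s_{j+1}$, we have $\Delta\notin\mathfrak p$. Therefore $v(\Delta(\omega))\le\rho$, and $M=\partial_yh(\omega)$ satisfies $\|M^{-1}\|=O(t^{-\rho})$.

Fix a small $t>0$, and let $x$ run along the segment from $x_\zeta$ to $x_\omega$. Consider the map $y\mapsto y-M^{-1}h(x,y)$ on the closed complex ball of radius $t^{L\rho}$ about $y_\omega$. Its derivative is $O(t^{(L-1)\rho})$. Since $h(\zeta)=0$, it moves the centre by $O(t^{(L+1)\rho})$. So it is a contraction of the ball, and its unique fixed point depends continuously on $x$.

At $x_\zeta$ the fixed point is $y_\zeta$. At $x_\omega$ it is real and semialgebraic in $t$, by uniqueness. This defines $\omega'$.

We have joined $\zeta(t)$ to $\omega'(t)$ by a path in the complex manifold $\{h=0,\ \Delta\ne0\}$, which has dimension $N-c$. The complex zero set of $\mathfrak q$ lies in $\{h=0\}$ and has pure dimension $N-c$. Its intersection with the manifold is therefore a union of connected components. It contains $\zeta(t)$, and hence also $\omega'(t)$. □

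**Theorem 3.2** *For every semialgebraic proper cone $\mathcal G$ there is a constant $\kappa_{\mathcal G}$ such that $\nu(\mathcal G,n)\le\kappa_{\mathcal G}\,n^{r(\mathcal G)}$ for all $n\ge1$.*

*Proof* Take $\mathcal W\subset\Lambda^\ell$ of dimension $r=r(\mathcal G)$ as in Definition 3.2. It lies in finitely many irreducible varieties of dimension at most $r$. Let $\kappa$ be the largest of their constants in Lemma 3.4 for $L=4\ell$. Write $\Lambda$ as a finite union of sets defined by non-strict inequalities of degree at most $n_0$. Put $\nu=\lceil4\ell\kappa(n_0n)^r\rceil$.

Fix a problem satisfying $(\mathcal H_Q)$ in at most $n$ variables. By Lemma 2.1 and the continuity of $\Omega$, the residual is bounded away from zero outside each neighbourhood of $S$. So it suffices to prove that $R(x)>d(x,S)^\nu$ whenever $d(x,S)$ is positive and small.

Suppose not. Then there are semialgebraic germs $x(t)\in\mathcal C$, $\omega(t)\in\mathcal W$ and $c(t)$ in the unit simplex such that
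$$d(x,S)=t,\qquad d\Big(-\sum_jc_jT_{\omega_j}(x),N_{\mathcal C}(x)\Big)\le t^\nu.$$
Apply Lemma 3.4 with $s=n_0n$ to obtain $\omega'$ and $\rho$. For each real polynomial $g$ of degree at most $s$, either $g(\omega')=0$, or $v(g(\omega'))\le\rho$ and $g(\omega')/g(\omega)\to1$. In particular, the inequalities defining $\Lambda$ are preserved, so $\omega'_j\in\Lambda$ for all $j$.

At most $\ell-1$ of the numbers $v(c_j)$ are positive. Hence, for some $\theta\in\{0,4\rho,\dots,4(\ell-1)\rho\}$, none of them lies in $(\theta,\theta+4\rho]$. The set $J=\{j:v(c_j)\le\theta\}$ is nonempty. Since $\theta+4\rho\le L\rho\le\nu$, we have
$$d\Big(-\sum_{j\in J}c_jT_{\omega_j'}(x),N_{\mathcal C}(x)\Big)=O(t^{\theta+4\rho}).$$

Apply Lemma 3.1 to the maps $T_{\omega_j'}$, $j\in J$. For $E$, stack the matrices $Q_{\omega_j'}$. For $w_j(x)$, place $x$ in the $j$th block and zero elsewhere. The entries of $M_1$ and $M_2$ are bounded and affine in $\omega'$. Only the first $n$ rows of $M_1$ can vary, and $M_2$ has at most $n$ columns. So all their minors have degree at most $n$ in $\omega'$, and therefore $H=O(t^{-\rho})$.

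It follows that $c_j'-c_j=O(t^{\theta+3\rho})$, so $v(c_j')\le\theta$ for $j\in J$. A symmetric positive semidefinite matrix $Q$ satisfies $\|Qz\|^2\le\|Q\|\langle Qz,z\rangle$. Hence (2) holds with $\mu$ a positive multiple of $t^\theta$. The point $x'$ of Lemma 3.1 lies in $S$, and
$$t\le\|x-x'\|=O\big(t^{-2\rho}\,t^{\theta+4\rho}\,t^{-\theta}\big)=O(t^2).$$
This is a contradiction. □

### 3.3 Lower bounds

**Lemma 3.5** *Let $f_\lambda$ be quadratic functions on an affine space of dimension at most $n-1$. Suppose that they depend linearly on $\lambda$ and are convex for $\lambda\in\mathcal G^*$. Let $a$ be a linear functional on $\mathbb R^m$, and let $\eta\in(0,1)$. Suppose that, for small $t>0$, there are bounded points $z(t)$ and bounded weights $\lambda(t)\in\mathcal G^*$, the latter bounded away from zero, such that:*

(i) *$a(\lambda(t))=t$ and $f_{\lambda(t)}(z(t))-\inf f_{\lambda(t)}=O(t^{2\nu})$;*

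(ii) *$a(\lambda)=0$ whenever $\lambda\in\Lambda$ and $f_\lambda$ has a minimizer within $\eta$ of $z(t)$.*

*Then $\nu(\mathcal G,n)\ge\nu$, and this is witnessed by a problem on a cube.*

*Proof* Let $\hat\lambda(t)\in\Lambda$ be the normalization of $\lambda(t)$, and put $x(t)=(a(\hat\lambda(t)),z(t))$. For $\lambda\in\Lambda$, define
$$T_\lambda(y,z)=(y-a(\lambda),\nabla f_\lambda(z))$$
on a cube containing the unit balls about all the points $x(t)$.

The squared norm of $\nabla f_{\lambda(t)}$ is at most a constant times $f_{\lambda(t)}-\inf f_{\lambda(t)}$. So (i) gives $R(x(t))=O(t^\nu)$. A solution within $\eta$ of $x(t)$ is interior to the cube, and by (ii) it has $y=0$. Hence $d(x(t),S)$ is at least a positive multiple of $t$. Lemma 2.1 completes the proof. □

**Theorem 3.3** *Let $\mathcal G$ be a semialgebraic proper cone. If $\mathcal G$ is polyhedral, then $\sup_n\nu(\mathcal G,n)<\infty$. Otherwise, $\nu(\mathcal G,n)\ge n-1$ for all $n$. In particular, $\nu(\mathcal G,n)=\Theta(n)$ for every nonpolyhedral semialgebraic proper cone in $\mathbb R^3$.*

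*Proof* The upper bounds follow from Theorem 3.2 and Example 3.1. Suppose that $\mathcal G$ is not polyhedral. We may assume that $k=n-1\ge2$.

By Proposition 2.2, some planar projection of $\Lambda$ is not a polygon. Being semialgebraic, it has an analytic boundary arc of nonzero curvature. In suitable affine coordinates $(a,b)$, its lower boundary is the graph of a convex function $\phi$ that is analytic near $0$, with $\phi(a)=a^2+O(a^3)$. Replacing $(a,b)$ by $(a/\delta,b/\delta^2)$ for a small $\delta>0$, we obtain
$$\phi(a)=a^2+\delta\psi(a)+O(\delta a^{2k})\qquad(|a|\le4).$$
Here $\psi$ is a polynomial of degree less than $2k$ whose coefficients stay bounded as $\delta\to0$.

Let $J$ be the shift $(z_1,\dots,z_k)\mapsto(z_2,\dots,z_k,0)$, and put $P(a)=J-aI$. Since $J^k=0$, we have $|a|^k\|z\|\le\kappa\|P(a)z\|$ for $|a|\le4$, with $\kappa$ depending only on $k$. The leading coefficient of $P$ is $-I$. Successively removing leading terms therefore gives
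$$\psi(a)I=P(a)^\top W(a)P(a)+K(a),$$
where $W$ and $K$ are symmetric matrix polynomials with bounded coefficients and $\deg K\le1$. Define the affine pencil
$$Q(a,b)=bI-a(J+J^\top)+J^\top J-\delta K(a).$$

For $|a|\le4$ we have $Q(a,\phi(a))=P^\top(I+\delta W)P+O(\delta a^{2k})I$. So, for small $\delta$,
$$\tfrac12P(a)^\top P(a)\preceq Q(a,\phi(a))\preceq2P(a)^\top P(a).$$
For $|a|\ge4$, convexity gives $b\ge3|a|$ on the projection, so $Q(a,b)$ is positive definite for small $\delta$. Thus $Q$ is positive semidefinite on $\Lambda$, and it can be singular only where $a=0$.

Apply Lemma 3.5 to $f_\lambda(z)=z^\top Q(a(\lambda),b(\lambda))z$. Take $\lambda(t)\in\Lambda$ above $(t,\phi(t))$, and take $z(t)=(1,t,\dots,t^{k-1})$. Since $\|P(t)z(t)\|=t^k$, condition (i) holds with $\nu=k$. A minimizer within $1/2$ of $z(t)$ is a nonzero kernel vector, so (ii) holds too. □

**Theorem 3.4** *Fix $m\ge3$ and $p\ge2$, and let $\mathcal L^m$ be the Lorentz cone in $\mathbb R^m$. Then, as $n\to\infty$,*
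$$\nu(\mathcal L^m,n)=\Theta(n^{m-2}),\qquad\nu(\mathbb S^p_+,n)=\Theta(n^{p(p-1)/2}).$$

*Proof* The upper bounds follow from Theorem 3.2 and Example 3.1. In each case, let $r$ denote the claimed exponent. For every integer $k\ge2$, we verify the hypotheses of Lemma 3.5 with $\nu=k^r$ and $O(k)$ variables.

**(a) The Lorentz cone.** In linear coordinates,
$$\mathcal G^*=\{(\alpha,s,\beta)\in\mathbb R_+\times\mathbb R^r\times\mathbb R_+:\|s\|^2\le\alpha\beta\}.$$
Take variables $(z_{ij},y_{ij})\in\mathbb R\times\mathbb R^r$ for $1\le i\le r$ and $0\le j<k$. Restrict them to the subspace defined by
$$z_{10}=\dots=z_{r0},\qquad(y_{ij})_i=z_{i,j+1}\quad(j<k-1),$$
$$(y_{i,k-1})_i=z_{i+1,1}\quad(i<r),\qquad(y_{r,k-1})_r=0.$$
For $\lambda=(\alpha,s,\beta)\in\mathcal G^*$, the form
$$f_\lambda=\sum_{i,j}\big(\alpha\|y_{ij}\|^2-2z_{ij}\langle s,y_{ij}\rangle+\beta z_{ij}^2\big)$$
is positive semidefinite. Suppose that it has a zero with $z_{10}\ne0$. If $\alpha=0$, then $s=0$. If $\alpha>0$, put $\sigma=s/\alpha$. Then $y_{ij}=z_{ij}\sigma$, so $\sigma_{i+1}=\sigma_i^k$ for $i<r$ and $\sigma_r^k=0$. Again $s=0$.

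Take $a(\lambda)=s_1$ and $\lambda(t)=(1,s,\|s\|^2)$ with $s_i=t^{k^{i-1}}$. Put $z_{ij}=s_i^j$ and $y_{ij}=z_{ij}s$, except that $(y_{r,k-1})_r=0$. At this point $f_{\lambda(t)}=t^{2k^r}$. So Lemma 3.5 applies.

**(b) The semidefinite cone.** Let $\mathbf e_1,\dots,\mathbf e_p$ be the unit vectors. Regard $\lambda\in\mathbb S^p_+$ as the Gram matrix of vectors $g_1,\dots,g_p$. A *test* is a linear space of matrices $Z$ with $p$ rows, together with a marked entry. Its *value* is the minimum of $\operatorname{tr}(Z^\top\lambda Z)$ subject to the marked entry being $1$. We use two kinds of tests.

- For $j\le b$, the test $\mathcal S_{jb}$ has one column, which lies in $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{j-1},\mathbf e_b)$. Its $b$th entry is marked. The value $\sigma_{jb}$ is the squared distance from $g_b$ to $\operatorname{span}(g_1,\dots,g_{j-1})$.
- For $i\le j<b$, the test $\mathcal K_{jib}$ has columns $z^1,\dots,z^{2k}$ in $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_j,\mathbf e_b)$, with $z_b^{h+1}=z_i^h$ and $z_i^{2k}=0$. The entry $z_b^1$ is marked. If the value is zero, the last column with a nonzero $b$th entry shows that $g_b\in\operatorname{span}\{g_h:h\le j,\ h\ne i\}$.

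Consider the following ordered pairs of tests:
$$\begin{aligned}&\text{(P1)}\quad(\mathcal S_{j,b+1},\mathcal K_{jjb}),&&1\le j<b<p;\\&\text{(P2)}\quad(\mathcal S_{j,j+1},\mathcal K_{j,j-1,p}),&&2\le j<p;\\&\text{(P3)}\quad(\mathcal S_{jj},\mathcal K_{j-1,j-1,p}),&&2\le j<p.\end{aligned}$$
For each pair, introduce separate variables $(Z,Z')$ whose marked entries sum to $1$. Introduce one further variable in $\mathcal K_{p-1,p-1,p}$, with its marked entry free. Let $f_\lambda$ be the sum of the corresponding trace forms. It has $O(k)$ variables. Put $a(\lambda)=\lambda_{12}$.

*Exact minimizers.* Suppose that $f_\lambda$ has a minimizer in which the marked entries of all the $\mathcal K$-variables are nonzero. The further variable gives $\sigma_{p-1,p}=0$. Moreover, in each pair, if the first test has value zero then so does the second.

Suppose that $\sigma_{jp}=0$ for some $j$ with $2\le j<p$. Then (P1) gives $\sigma_{j,j+1}=0$. Using (P2), we obtain
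$$g_p\in\operatorname{span}(g_1,\dots,g_{j-1})\cap\operatorname{span}(g_1,\dots,g_{j-2},g_j).$$
If $\sigma_{jj}>0$, this intersection is $\operatorname{span}(g_1,\dots,g_{j-2})$, so $\sigma_{j-1,p}=0$. If $\sigma_{jj}=0$, the same conclusion follows from (P3). By induction $\sigma_{1p}=0$, and (P1) gives $\sigma_{12}=0$. Thus $g_2=0$ and $a(\lambda)=0$.

*Approximate minimizers.* Order the $r$ pairs $(j,b)$ with $j<b$ lexicographically. Assign to the numbers $u_{jb}$ the successive values $t,t^k,\dots,t^{k^{r-1}}$, and put $u_{jj}=1$. Define $c_1=1$, $c_j=u_{j,j+1}^2$ for $2\le j<p$, and $c_p=0$. Put
$$u_j=\sum_{b\ge j}u_{jb}\mathbf e_b,\qquad\lambda(t)=\sum_{j<p}c_ju_ju_j^\top.$$
Then $a(\lambda(t))=t$.

For $0\le j<b$, let $w^{jb}\in\mathbf e_b+\operatorname{span}(\mathbf e_1,\dots,\mathbf e_j)$ be the vector orthogonal to $u_1,\dots,u_j$. These vectors are bounded. The vector $w^{j-1,b}$ attains the value of $\mathcal S_{jb}$, and $\sigma_{jb}\ge c_ju_{jb}^2$.

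For $w=w^{jb}$ and $i\in\{j-1,j\}$, back substitution gives $w_i=O(u_{ib})$. In $\mathcal K_{jib}$, take $z^h=(w_i)^{h-1}w$ and then replace $z_i^{2k}$ by zero. This bounded choice has cost
$$O(c_{j+1}+u_{ib}^{4k}).\tag{6}$$

In (P1) put $u=u_{j,b+1}$, and in (P2) put $u=u_{j,j+1}$. Then $c_j\ge u^2$ and $c_{j+1}\le u^4$. So the first value is at least $u^4$, and by (6) the second is $O(u^4)$. In (P3), the first value is at least $c_j$ and the second is $O(c_j)$. Hence the two values $\mu,\mu'$ of every pair satisfy $\mu>0$ and $\mu'=O(\mu)$.

These estimates also show that each test $\mathcal K_{jib}$ occurring in a pair has value $O(c_j)$. So every column $z$ of an optimal matrix satisfies $\langle u_h,z\rangle=O(1)$ for $h\le j$. By triangularity, $\|z\|=O(1+|z_b|)$. Induction over the columns shows that the optimal matrices are bounded.

In each pair, multiply optimal matrices of the two tests by $\mu'/(\mu+\mu')$ and $\mu/(\mu+\mu')$, respectively. This gives a bounded exact minimizer of that block, whose second marked entry is bounded away from zero. For the further variable, use the choice leading to (6), which costs $O(t^{4k^r})$. The resulting point $z(t)$ satisfies (i). For small $\eta$, our analysis of exact minimizers gives (ii). □

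## 4 Application to a vector network equilibrium problem

Consider a finite network with arc set $\mathcal A$ and fixed demands, as in [12, Sect. 4]. Let $\mathbf H\ne\emptyset$ be the polytope of feasible path flows and $\Gamma$ the arc–path incidence matrix. Let $\mathbf c(\mathbf v)$ be the matrix whose columns are the arc costs $\mathbf c_a(\mathbf v)\in\mathbb R^m$. The path costs are $\mathcal T(\mathbf f)=\mathbf c(\Gamma\mathbf f)\Gamma$.

As in [12], we estimate the distance to the solution set of VVI$(\mathbf H,\mathcal T,\mathcal G)$. The strong monotonicity in path flows assumed there fails as soon as two feasible path flows induce the same arc flow. We use instead one of the following hypotheses.

- $(\mathcal H_{\mathbf c})_1$: Arcs outside a set $\mathcal A_0\subset\mathcal A$ have constant costs. The costs on $\mathcal A_0$ are Lipschitz functions of the flows on $\mathcal A_0$. For some $\xi>0$ and all feasible arc flows $\mathbf v,\mathbf v'$,
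$$\sum_{a\in\mathcal A_0}\Big[(v_a-v_a')\big(\mathbf c_a(\mathbf v)-\mathbf c_a(\mathbf v')\big)-\xi(v_a-v_a')^2e\Big]\in\mathcal G.$$
- $(\mathcal H_{\mathbf c})_2$: $\mathbf c$ is the Jacobian of a $\mathcal G$-convex quadratic map.

**Theorem 4.1** *If the proper cone $\mathcal G$ is polyhedral, then every network problem satisfying $(\mathcal H_{\mathbf c})_1$ has an error bound of order $1$ in path flows. For every other proper cone, this fails for some problem on three parallel arcs.*

*Proof* Let $E$ consist of the rows of $\Gamma$ indexed by $\mathcal A_0$. Then $(\mathcal H_{LT})$ holds, and Theorem 3.1 applies. Problem (4) is a network problem with three parallel arcs, unit demand and $\mathcal A_0=\{1\}$. □

**Theorem 4.2** *Let $\mathcal G$ be a semialgebraic proper cone. Among network problems with at most $n$ arcs that satisfy $(\mathcal H_{\mathbf c})_2$, the worst-case order in path flows is $O(n^{r(\mathcal G)})$. It is bounded in $n$ if and only if $\mathcal G$ is polyhedral. It is $\Theta(n^{m-2})$ for $\mathcal L^m$ and $\Theta(n^{p(p-1)/2})$ for $\mathbb S^p_+$.*

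*Proof* Let $S'$ and $\Omega'$ be the solution set and gap function of VVI$(\Gamma\mathbf H,\mathbf c,\mathcal G)$. Then $S=\{\mathbf f\in\mathbf H:\Gamma\mathbf f\in S'\}$.

By Proposition 2.1 there is $H\ge1$ with the following property. For each $\mathbf f\in\mathbf H$, every $\mathbf v'\in\Gamma\mathbf H$ has a feasible preimage $\mathbf f'$ with $\|\mathbf f'-\mathbf f\|\le H\|\mathbf v'-\Gamma\mathbf f\|$. Hence $d(\mathbf f,S)\le H\,d(\Gamma\mathbf f,S')$. Using $\mathbf f+H^{-2}(\mathbf f'-\mathbf f)$ in the definition of $\Omega(\mathbf f)$ gives $\Omega'(\Gamma\mathbf f)\le H^2\Omega(\mathbf f)$. The upper bound now follows from Theorem 3.2.

The lower bounds of Theorems 3.3 and 3.4 are witnessed on cubes. Represent each coordinate of a cube by an origin–destination pair with two parallel arcs. Give the first arc the corresponding column of $T$ as its cost, and give the second arc cost zero. This problem satisfies $(\mathcal H_{\mathbf c})_2$ and has error bounds of exactly the same orders as the problem on the cube. □

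## 5 Conclusions

For vector variational inequalities over polytopes, polyhedrality of the ordering cone is necessary and sufficient for the Luo–Tseng error bound. Among semialgebraic cones, it is also necessary and sufficient for cone-convex quadratic problems to have error bounds whose order is independent of the dimension. For the Lorentz and semidefinite cones, we determined the growth of the worst-case order up to a constant factor. The same conclusions hold for the variational inequality of vector network equilibrium.

For a general nonpolyhedral semialgebraic cone, our bounds $n-1$ and $O(n^{r(\mathcal G)})$ need not match. Determining the exact rate for such cones remains open.
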